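# Exact asymptotics and consistent lag selection with the artificial jackknife

Claude

*Autonomous unpublished manuscript*

**Abstract.** The artificial delete-$d$ jackknife averages pseudo out-of-sample errors over all ways of turning $d$ of the $nT$ datapoints into missing values. Its existing justification is an upper bound of order $T^{-1/2}$, which cannot rank competing hyperparameters. This article replaces the bound with an exact limit. For Gaussian models fitted by penalised likelihood, it also gives a two-term expansion that holds for every deleted fraction below one. The first term shows that, in general, the true error is estimated at the rate $T^{-1/2}$ only if $d=O(\sqrt T)$. The second describes how hyperparameters are compared. When the presample is a fixed share of the data and the retained fraction does not vanish too quickly, the method selects the order of a vector autoregression consistently if and only if $d/(nT)\to1$.

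## 1. Introduction

Forecasting models are commonly tuned by replaying history. Each candidate is re-estimated as observations arrive, and the one with the smallest average forecast error is kept. A theory for this practice should say how accurately the average measures the true error, and how reliably it ranks the candidates.

With complete data, both questions are well understood. West (1996) derived the limiting normal distribution of the average loss, and Escanciano and Parra (2024) extended it to machine learning forecasts that converge fast enough. These limits do not separate correctly specified models. That requires terms of smaller order, which Clark and McCracken (2001) and McCracken (2007) expressed as stochastic integrals, and Hansen and Timmermann (2015) as differences of chi-squared variables. Accumulated errors identify the order of an autoregression if evaluation starts early enough (Wei, 1992; Ing, 2007). However, they over-fit with positive probability when the presample is a fixed share of the data (Inoue and Kilian, 2006).

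A second literature averages over subsamples. For linear regression with independent errors, Shao (1993) showed that cross-validation becomes consistent when the share of observations withheld from estimation tends to one. Racine (2000) proposed a blocked version for dependent data. In both cases, the withheld observations serve for validation, and the forecasts use complete predictors.

Pellegrino (2020) took a different route with the artificial jackknife. Datapoints are marked as missing, and a full pseudo out-of-sample exercise is run on what remains. Dobrev, Hansen and Szerszen (2021) use a related device for robust filtering, and estimation under a single pattern of gaps is classical (Dunsmuir and Robinson, 1981). The main result of Pellegrino (2020, revised version, Propositions 2–3 and their corollary) states that

$$\lim_{T\to\infty}\sqrt T\;\mathbb E\,\big|\widetilde{err}-err\big|\le 4M_1\sqrt{M_2M_4}.\tag{1}$$

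Here $M_1$ bounds the loss weights and $M_2$ the innovation covariances. The forecasts are assumed to lie within $M_4/t$ of the true forecast in mean square, and both the presample and the number of wholly missing periods are $o(T)$.

This leaves the practical regime open. The simulations in that paper delete a tenth of the data and use half of the sample as a presample. A positive share of forecasts then lacks some predictor, so the $M_4/t$ condition fails. Besides, (1) gives all admissible hyperparameters the same limit.

This article makes four contributions.

1. For arbitrary forecasts, it finds the exact value of the limit in (1), under weaker requirements on the forecast rate and the presample. Both the constant in (1) and its condition on missing data turn out to need correction (Proposition 1).
2. For Gaussian data, it proves that averaging over subsamples contracts the variance by an explicit factor, in every sample size (Proposition 2).
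3. For Gaussian models with filtered forecasts, it expands the artificial jackknife error to order $1/T$ at every deleted fraction, and finds the limit laws of both random terms (Proposition 3 and Corollary 4). This is the main result.
4. It gives a necessary and sufficient condition for consistent lag selection, analogous to that of Shao (1993) (Proposition 5).

The first is close in spirit to the complete-data literature. To my knowledge, the last two have no counterpart for errors averaged over patterns of missing values.

## 2. Methodology

### 2.1. Foundations

There are $n$ series and $T$ periods. The presample has length $1\le t_0<T$, and $N:=T-t_0$. The loss weights form the matrix $W=\operatorname{diag}(w_1,\dots,w_n)$, with $w_i\ge0$.

**Definition 1 (Jackknife error).** A *mask* $M$ is an $n\times T$ array with $M_{i,t}=1$ if the cell $Y_{i,t}$ is retained, and $M_{i,t}=0$ otherwise. Let $D_t:=\operatorname{diag}(M_{1,t},\dots,M_{n,t})$. Draw $M$ uniformly from a given family, independently of the data, and let $\mathbb E_M$ average over $M$ with the data held fixed. For hyperparameters $\gamma$,

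$$\widetilde{err}(\gamma):=\frac1N\sum_{t=t_0}^{T-1}\mathbb E_M\Big[\big(Y_{t+1}-\hat Y^M_{t+1|t}(\gamma)\big)'D_{t+1}W\big(Y_{t+1}-\hat Y^M_{t+1|t}(\gamma)\big)\Big].$$

The artificial jackknife error $\widetilde{err}^{AJK}(d,\gamma)$ uses all masks with exactly $d$ zeros. Its deleted fraction is $\delta_T:=d/(nT)$.

These are the estimators of Pellegrino (2020). The case $d=0$ is the ordinary pseudo out-of-sample error.

**Assumption 1 (Model structure).** For some filtration $(\mathscr F_t)$, $Y_{t+1}=f_t+V_{t+1}$, where $f_t$, $V_t$ and the forecasts $\hat Y^M_{t+1|t}$ for each mask are $\mathscr F_t$-measurable and square integrable. The $V_t$ are i.i.d. with covariance $\Sigma$ and finite fourth moments. Moreover, $\mathbb E(V_{t+1}|\mathscr F_t)=0$ and $\mathbb E(V_{t+1}'WV_{t+1}|\mathscr F_t)\le C_V$.

The last two conditions hold whenever the innovations are centred and independent of the past. The true error is $err:=\operatorname{tr}(W\Sigma)$, and $\tau^2:=\operatorname{var}(V_t'WV_t)$.

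### 2.2. Generic jackknife errors

Two quantities determine the bias of a jackknife error. They are the excess loss of the forecasts and the loss that goes uncounted because its target is deleted:

$$exc_T:=\frac1N\sum_{t=t_0}^{T-1}\mathbb E\big[(f_t-\hat Y^M_{t+1|t})'D_{t+1}W(f_t-\hat Y^M_{t+1|t})\big],\qquad del_T:=\frac1N\sum_{t=t_0+1}^{T}\sum_{i=1}^n w_i\Sigma_{ii}\Pr(M_{i,t}=0).$$

**Proposition 1.** *Let $Z_T:=N^{-1}\sum_{t=t_0+1}^T(V_t'WV_t-err)$. Under Assumption 1, for any family of masks, $\mathbb E\,\widetilde{err}-err=exc_T-del_T$ and*

$$\mathbb E\,|\widetilde{err}-err-Z_T|\le exc_T+del_T+2\sqrt{C_V\,exc_T/N}.$$

*Hence, if $N\to\infty$ and $\sqrt N(exc_T+del_T)\to0$,*

$$\sqrt N\;\mathbb E\,|\widetilde{err}-err|\to\tau\sqrt{2/\pi}.$$

*Proof.* See Appendix A.1.

*Remark.* If $\limsup t_0/T<1$, any forecast rate $M_4/t^{\alpha}$ with $\alpha>1/2$ gives $\sqrt N\,exc_T\to0$. The limit does not involve $M_4$. Since the true forecast admits any $M_4>0$, the constant in (1) cannot hold in general. The condition on missing data must also be strengthened: if $f_t=\hat Y^M_{t+1|t}=0$, the artificial jackknife has bias $-\delta_T\,err$, so $d=o(T)$ is not enough.

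The next result measures the gain from averaging over masks.

**Proposition 2.** *Let the $nT$ cells be jointly Gaussian, with a covariance matrix of condition number $\chi<\infty$. Suppose that every cell is deleted with the same probability $\delta$. If each $\xi_M$ is a square-integrable function of the cells retained by $M$, then*

$$\operatorname{var}(\mathbb E_M\,\xi_M)\le\frac{\chi(1-\delta)}{\delta+\chi(1-\delta)}\;\mathbb E\big[\operatorname{var}(\xi_M\,|\,M)\big].$$

*Proof.* See Appendix A.2.

*Remark.* Proposition 1 of Pellegrino (2020) bounds the jackknife variance by the common variance of the constituent errors, that is, with factor one. The factor above is smaller for every $\delta>0$ and vanishes as $\delta\to1$. For i.i.d. cells it equals $1-\delta$, as in Dembo, Kagan and Shepp (2001). The proof combines the reduction to linear functions used for Gaussian Gibbs samplers (Amit, 1996) with a bound on expected projections of the kind found in Tu et al. (2017).

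### 2.3. Asymptotic properties at any level of deletion

When $d$ is proportional to $nT$, neither $exc_T$ nor $del_T$ vanishes in general. The treatment of missing values then matters, and has to be specified.

**Assumption 2 (Gaussian model).** The process $Y_t$ is centred, stationary and Gaussian, with $\mathbb E\,Y_tY_{t-h}'=\Gamma_{\theta_0}(h)$. The parameter $\theta_0$ is interior to a compact set $\Theta\subset\mathbb R^k$.

(i) On a neighbourhood of $\Theta$, the autocovariances $\Gamma_\theta(h)$ are smooth in $\theta$. They and each of their derivatives are uniformly $O(e^{-\varepsilon_0|h|})$ for some $\varepsilon_0>0$. The eigenvalues of the spectral densities are bounded away from zero.

(ii) For some $L$ and $c>0$, $\sum_{h=0}^L\|\Gamma_\theta(h)-\Gamma_{\theta_0}(h)\|_F^2\ge c\|\theta-\theta_0\|^2$ on $\Theta$.

*Remark.* This covers compact sets of causal vector autoregressions and of invertible vector moving averages with $\Sigma>0$, the two classes used by Pellegrino (2020). In the first case, (ii) holds because the Yule–Walker equations express $\theta$ smoothly in terms of finitely many autocovariances. In the second, the map to the autocovariances is one-to-one by uniqueness of the Wold representation. Its derivative is also one-to-one: multiply the derivative of the spectral density by the inverse lag polynomial on the left and its adjoint on the right, and separate positive, zero and negative powers. Assumption 1 holds with the Wold innovations, and $\tau^2=2\operatorname{tr}[(W\Sigma)^2]$.

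Let $\mathcal L_t(\theta)$ be the exact log-likelihood of the cells retained up to time $t$. Let $\hat y_t(\theta)$ be the conditional mean of $Y_t$ under $\theta$, given the cells retained before $t$. In state-space models, the Kalman filter returns both.

**Assumption 3 (Estimation).** The hyperparameters $\gamma$ specify a linear subspace $\mathscr V_\gamma\ni\theta_0$, a penalty $\mathcal P_\gamma$ and multipliers $\lambda_t=\lambda\sqrt t+O(1)$, with $\lambda\ge0$. The penalty is a non-negative combination of the $\theta_j^2$ and $|\theta_j|$. The estimator $\hat\theta_t$ is a measurable minimiser of $-\mathcal L_t+\lambda_t\mathcal P_\gamma$ on $\Theta\cap\mathscr V_\gamma$, computed from the cells retained up to $t$. The forecast is $\hat Y^M_{t+1|t}(\gamma)=\hat y_{t+1}(\hat\theta_t)$.

This includes lag restrictions, ridge, LASSO and elastic-net. A penalty that does not grow with the sample has $\lambda=0$. Evaluating at $\theta_0$, write

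$$e_t:=Y_t-\hat y_t,\quad G_t:=\frac{\partial\hat y_t}{\partial\theta'},\quad \ell_t:=e_t'D_tWe_t,\quad a_t:=G_t'D_tWe_t,\quad s_t:=\frac{\partial(\mathcal L_t-\mathcal L_{t-1})}{\partial\theta},$$

and let $g_t:=(\ell_t-\mathbb E(\ell_t|M),\,a_t',\,s_t')'$.

**Definition 2 (Stationary masking).** Let $\mathbb E_\delta$ and $\operatorname{cov}_\delta$ refer to the process on $t\in\mathbb Z$ with cells deleted independently with probability $\delta$. Define

$$\mu(\delta):=\mathbb E_\delta\,\ell_0,\qquad \mathcal I:=\mathbb E_\delta\,s_0s_0',\qquad H:=\mathbb E_\delta\,G_0'D_0WG_0,$$

$$\Omega:=\sum_{h\in\mathbb Z}\operatorname{cov}_\delta(g_0,g_h),\qquad \bar\Omega:=\sum_{h\in\mathbb Z}\operatorname{cov}_\delta(\mathbb E_Mg_0,\mathbb E_Mg_h),\qquad\omega^2(\delta):=\bar\Omega_{11}.$$

The matrix $\Omega-\bar\Omega$ is the long-run covariance of $g_t-\mathbb E_Mg_t$. It measures the variability due to the mask.

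**Definition 3 (Limiting criterion).** Let $\bar B$ and $\tilde B$ be independent Brownian motions with covariances $\bar\Omega$ and $\Omega-\bar\Omega$. Partition $\bar B+\tilde B=(B_1,A',S')'$ in the same way as $g_t$. With $\dot{\mathcal P}_\gamma(z)$ the one-sided derivative of the penalty at $\theta_0$ in direction $z$, let

$$z_\gamma(x):=\arg\min_{z\in\mathscr V_\gamma}\Big\{\tfrac12z'\mathcal Iz-z'x+\lambda\dot{\mathcal P}_\gamma(z)\Big\}.$$

For $0<\nu<1$, put $z(u):=z_\gamma\big(S(u)/\sqrt u\big)$ and

$$Q(\gamma):=\int_\nu^1z(u)'Hz(u)\,\frac{du}{u}-2\int_\nu^1\frac{z(u)'\,dA(u)}{\sqrt u}.$$

The map $z_\gamma$ is the local form of a penalised estimator, as in Knight and Fu (2000).

**Proposition 3.** *Under Assumptions 2–3, let $\delta_T\to\delta\in[0,1)$ and $t_0/T\to\nu\in[0,1)$. Then*

$$\widetilde{err}^{AJK}(d,\gamma)=\mu(\delta_T)+\frac{U_T}{\sqrt N}+\frac{Q_T(\gamma)}{N},$$

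*where $U_T$ does not depend on $\gamma$, and the following statements hold.*

*(a) $U_T$ is bounded in $L^2$, $U_T\Rightarrow\mathcal N(0,\omega^2(\delta))$, and $\mathbb E|Q_T(\gamma)|=O(\log^2T)$. In particular,*

$$\sqrt N\;\mathbb E\,\big|\widetilde{err}^{AJK}(d,\gamma)-\mu(\delta_T)\big|\to\omega(\delta)\sqrt{2/\pi}.$$

*(b) If $\nu>0$, then jointly over any finite set of hyperparameters,*

$$Q_T(\gamma)\Rightarrow\mathbb E\big[Q(\gamma)\,\big|\,\bar B\big].$$

*Moreover, $\mathbb E\,Q_T(\gamma)\to\log(1/\nu)\,\mathbb E[z(1)'Hz(1)]$.*

*Proof.* See Appendix B.3.

*Remark.* A single mask would give the limit $Q(\gamma)$. The jackknife integrates out $\tilde B$. It therefore retains the expected cost of estimating parameters and removes part of the noise around it. The proof also shows that differences between candidates have the same limit if only $K_T\to\infty$ random masks, common to all candidates, are used.

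**Corollary 4.** *In the setting of Proposition 3, $\widetilde{err}^{AJK}(d,\gamma)\to\mu(\delta)$ in $L^1$. Furthermore, $\mu(\delta)=err+b\,\delta+O(\delta^2)$, where*

$$b=-err+\sum_{j=1}^n\sum_{h\ge1}\big[\operatorname{tr}(WF^{j,h})-err\big]$$

*and $F^{j,h}$ is the error covariance for predicting $Y_t$ from its entire past except $Y_{j,t-h}$. If $d/\sqrt T\to c<\infty$, then with $Z$ standard normal,*

$$\sqrt T\;\mathbb E\,\big|\widetilde{err}^{AJK}(d,\gamma)-err\big|\to\mathbb E\,\bigg|\frac{\tau Z}{\sqrt{1-\nu}}+\frac{bc}{n}\bigg|.$$

*If $b\ne0$, $\delta_T\to0$ and $d/\sqrt T\to\infty$, the left-hand side diverges.*

*Proof.* See Appendix B.3.

### 2.4. Hyperparameter selection

Heavy deletion biases the level of the error. However, this bias is shared by all correctly specified candidates, and it cancels when they are compared.

**Assumption 4 (Lag selection).** Assumption 2 holds for a causal VAR($\bar p$) with parameters $\theta=(\Pi_1,\dots,\Pi_{\bar p},\Sigma)$, and all $w_i>0$. The true order is $p_0<\bar p$. For $0\le p\le\bar p$, let $\mathscr V_p:=\{\theta:\Pi_h=0\text{ for }h>p\}$. Candidate $p$ is fitted by unpenalised maximum likelihood on $\Theta\cap\mathscr V_p\neq\emptyset$. The selected order $\hat p$ minimises $\widetilde{err}^{AJK}(d,p)$.

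**Proposition 5.** *Under Assumption 4, let $t_0/T\to\nu\in(0,1)$. There are constants $\alpha_0>0$ and $C<\infty$ such that, whenever $1-\delta_T\ge T^{-\alpha_0}$,*

$$\Pr(\hat p<p_0)\to0,\qquad\Pr(\hat p>p_0)\le C(1-\delta_T)+o(1).$$

*Within this range, $\Pr(\hat p=p_0)\to1$ if and only if $\delta_T\to1$.*

*Proof.* See Appendix B.4.

*Remark.* The two uses of the artificial jackknife call for opposite choices of $d$. Estimating $err$ at the rate $T^{-1/2}$ generally requires $d=O(\sqrt T)$. Identifying the order requires $d\sim nT$.

## 3. Worked examples

### 3.1. First-order autoregressions

For a VAR(1), only gaps at the first lag affect $b$, and

$$b=\sum_{j=1}^n\frac{(\Pi_1'W\Pi_1)_{jj}}{(\Sigma^{-1})_{jj}}-\operatorname{tr}(W\Sigma).$$

The process simulated by Pellegrino (2020) has $b=-0.535$ under unit weights, so the threshold $d\asymp\sqrt T$ applies to it.

Next, take a scalar AR(1) with coefficient $\phi$, innovation variance $\sigma^2$ and unit weight. The error $e_t$ contains $\phi^jV_{t-j}$ exactly when the previous $j$ observations are missing. Hence

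$$\mathbb E_M\ell_t=(1-\delta)\sum_{j,l\ge0}\phi^{j+l}\delta^{\max(j,l)}V_{t-j}V_{t-l}.$$

Summing the coefficients along each diagonal gives

$$\mu(\delta)=\sigma^2\frac{1-\delta}{1-\delta\phi^2},\qquad\omega^2(\delta)=2\mu(\delta)^2\,\frac{1+\delta^2\phi^2}{1-\delta^2\phi^2}.$$

For $\delta=1/2$ and $\phi=0.95$, $\omega^2\approx2.63\,\sigma^4$, against $2\sigma^4$ with complete data. Thus the reduction in Proposition 2, which is relative to a single mask, need not carry over to a comparison with the complete-data error.

### 3.2. Superfluous lags

Let $Y_t$ be i.i.d. $\mathcal N(0,I_n)$, let $W=I_n$, and write $\kappa=1-\delta$. The entries of $a_t$ and $s_t$ for the coefficient $(\Pi_h)_{ij}$ both equal $M_{i,t}M_{j,t-h}Y_{i,t}Y_{j,t-h}$. On these coordinates, $\mathcal I=H=\kappa^2I$, and the corresponding blocks of $\bar\Omega$ equal $\kappa^4I$. The parameters in $\Sigma$ do not contribute.

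Each coefficient therefore adds to $\mathbb E[Q(p)|\bar B]$ an independent copy of

$$(1-\kappa^2)\log\frac1\nu+\kappa^2\int_\nu^1\Big(\frac{\beta^2}{u^2}\,du-\frac{2\beta}{u}\,d\beta\Big)=\log\frac1\nu-\kappa^2\Big[\beta(1)^2-\frac{\beta(\nu)^2}{\nu}\Big].$$

Here $\beta$ is a standard Brownian motion, and the equality is Itô's formula for $\beta^2/u$. As in Hansen and Timmermann (2015), the bracket is distributed as $\sqrt{1-\nu}$ times a difference of independent $\chi^2_1$ variables. The limiting probability of preferring $p+1$ lags to $p$ is thus

$$\Pr\Big[\chi^2_{n^2}-\tilde\chi^2_{n^2}>x\Big],\qquad x=\frac{n^2\log(1/\nu)}{(1-\delta)^2\sqrt{1-\nu}},$$

with independent chi-squared variables. Deletion multiplies the implicit penalty by $(1-\delta)^{-2}$. For $n=2$, the probability equals $e^{-x/2}(1/2+x/8)$.

**Table 1.** Limiting probability of preferring one superfluous lag ($n=2$, $\nu=1/2$).

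| Deleted fraction $\delta$ | 0 | 0.1 | 1/3 | 1/2 |
|---|---|---|---|---|
| Probability | 0.139 | 0.098 | 0.019 | 0.001 |

## 4. Concluding comments

This article turns an upper bound for the artificial jackknife into an exact description. The estimator targets a masked error $\mu(\delta)$. It compares hyperparameters through a conditional expectation of the single-mask criterion, and heavy deletion makes that comparison consistent for the lag order.

Proposition 1 allows general distributions and forecasts. The later results use Gaussianity, and the expansion assumes a correctly specified model of fixed dimension, fitted by likelihood. Other treatments of missing values and restricted families of masks are not covered by the expansion. The best exponent $\alpha_0$ in Proposition 5 also remains open.

## Appendix A. Finite-sample results

### A.1. Proof of Proposition 1

Put $r_t:=f_t-\hat Y^M_{t+1|t}$. Expanding the square gives

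$$\widetilde{err}-err-Z_T=\frac1N\sum_{t=t_0}^{T-1}\Big\{\mathbb E_M[r_t'D_{t+1}Wr_t]-V_{t+1}'\mathbb E_M(I-D_{t+1})WV_{t+1}+2V_{t+1}'W\,\mathbb E_M[D_{t+1}r_t]\Big\}.$$

The averages of the two quadratic forms are non-negative, with means $exc_T$ and $del_T$. The cross terms are martingale differences. By the Cauchy–Schwarz and Jensen inequalities, their average has second moment at most $4C_V\,exc_T/N$. This proves the identity and the inequality. Finally, $\sqrt NZ_T$ has variance $\tau^2$ and converges in law to $\mathcal N(0,\tau^2)$, so its absolute mean tends to $\tau\sqrt{2/\pi}$. ∎

### A.2. Proof of Proposition 2

Let $\kappa:=1-\delta$ and $\varrho:=\chi\kappa/(\delta+\chi\kappa)$. Write the centred, stacked data as $\Gamma^{1/2}Z$, with $Z$ standard normal. Let $D$ be the diagonal matrix of the mask, and let $P_M$ project orthogonally onto the range of $\Gamma^{1/2}D$.

Fix a vector $x$ and a scalar $s$. Put $y:=\Gamma^{1/2}x$ and $\tilde x:=x-s\Gamma^{-1/2}(I-D)y$. Since $D\Gamma^{1/2}(x-\tilde x)=0$, we have $P_Mx=P_M\tilde x$. Also,

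$$\tilde x=(1-s\delta)x+s\Gamma^{-1/2}(D-\kappa I)y,$$

where the last term has mean zero and $\mathbb E\|(D-\kappa I)y\|^2=\kappa\delta\|y\|^2$. Therefore

$$\mathbb E\|P_Mx\|^2\le\mathbb E\|\tilde x\|^2\le\big[(1-s\delta)^2+s^2\kappa\delta\chi\big]\|x\|^2.$$

Taking $s=1/(\delta+\chi\kappa)$ gives $\mathbb E\,P_M\le\varrho I$.

Let $\mathsf P_M$ denote conditional expectation given the retained cells. On the $j$-th Hermite chaos of $Z$, it acts as $P_M^{\otimes j}$ (Janson, 1997, ch. 4). Since $P_M^{\otimes j}\le P_M\otimes I^{\otimes(j-1)}$, every centred $\psi\in L^2$ satisfies $\mathbb E_M\|\mathsf P_M\psi\|^2\le\varrho\|\psi\|^2$. Centre each $\xi_M$ and take $\psi:=\mathbb E_M\xi_M$. Then

$$\|\psi\|^2=\mathbb E_M\langle\mathsf P_M\psi,\xi_M\rangle\le\sqrt\varrho\,\|\psi\|\,\big(\mathbb E_M\|\xi_M\|^2\big)^{1/2}.\qquad∎$$

## Appendix B. Asymptotic results

Throughout, $\kappa:=1-\delta_T$, and $\|\cdot\|_r$ is the $L^r$ norm over data and masks, for any fixed $r\ge2$. The positive constants $C,c,\varepsilon$ may change between lines. They do not depend on $T$, $d$ or the mask.

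### B.1. Sums of local terms

Set $M_{i,t}=0$ for $t\le0$, and let $M^{(t)}:=(M_{i,t-h})_{i\le n,\,h\ge0}$. For $x=(i,h)$, write $|x|:=h$ and $Y_{t-x}:=Y_{i,t-h}$.

A function $\varphi$ of one or more such one-sided masks is *local* if $|\varphi|\le C$, and $\varphi$ changes by at most $Ce^{-\varepsilon l}$ when the masks are altered only at lags $l$ and beyond. A *local quadratic term* has the form

$$q_t=\varphi(M^{(t)})+\sum_{x,y}e^{-\varepsilon(|x|+|y|)}\varphi_{xy}(M^{(t)})\,Y_{t-x}Y_{t-y},$$

where all the coefficient functions are local with common constants. In this case, $\mathbb E(q_t|M)$ is local.

Let $\Theta^+\supset\Theta$ be a finite union of closed balls inside the neighbourhood of Assumption 2(i).

**Lemma B.1.** *Uniformly on $\Theta^+$,*

$$\hat y_t(\theta)=\sum_xe^{-\varepsilon|x|}\varphi_x(\theta,M^{(t)})Y_{t-x},$$

*where the $\varphi_x$ and their $\theta$-derivatives up to order three are local with common constants. The increments $\mathcal L_t-\mathcal L_{t-1}$ and their derivatives up to order three are local quadratic terms. So are the entries of $\ell_t$, $a_t$ and $G_t'D_tWG_t$.*

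*Proof.* Let $\Gamma$ be the covariance operator of the past on $\ell^2$, and $D$ the diagonal operator of the past mask. Put $J:=D\Gamma D+I-D$. The coefficients for predicting $Y_{i,t}$ are $J^{-1}Dv_i$, where $v_i$ is the covariance of $Y_{i,t}$ with the past. The spectral bound gives $J\ge cI$.

Following Combes and Thomas (1973), conjugate $J$ by the weights $e^{\varepsilon|x|}$. These commute with $D$, so $J$ changes in operator norm by at most $\sum_h\|\Gamma_\theta(h)\|(e^{\varepsilon|h|}-1)$. This is below $c/2$ for small $\varepsilon$. Hence $J^{-1}$ is uniformly bounded both on $\ell^2$ and on the weighted space $\ell^2_\varepsilon$. The same holds for the derivatives of $J$.

Each derivative of the coefficient vector is a finite sum of products of these operators, applied to $D$ times a derivative of $v_i$. It is therefore bounded in $\ell^2_\varepsilon$.

Now let $\tilde D$ agree with $D$ at lags below $l$. Replace the factors one at a time, using $J^{-1}-\tilde J^{-1}=J^{-1}(\tilde J-J)\tilde J^{-1}$. Every resulting term contains a factor $D-\tilde D$, whose norm from $\ell^2_\varepsilon$ to $\ell^2$ is at most $e^{-\varepsilon l}$. The coefficient at $x$ thus changes by at most

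$$C\min(e^{-\varepsilon|x|},e^{-\varepsilon l})\le Ce^{-\varepsilon(|x|+l)/2}.$$

Halving $\varepsilon$ proves the first claim.

It follows that the prediction error covariance $F_t(\theta)$ and its derivatives are local. Its eigenvalues lie in $[c,C]$, because it is a Schur complement of a covariance operator with this property. The remaining claims follow from the formula for the Gaussian density. ∎

**Lemma B.2.** *Let $q_t$ be a local quadratic term and $\mathscr T\subset\{1,\dots,T\}$ an interval.*

*(a) $\big\|\sum_{\mathscr T}[q_t-\mathbb E(q_t|M)]\big\|_r\le C|\mathscr T|^{1/2}$.*

*(b) $\big\|\sum_{\mathscr T}(q_t-\mathbb E_{\delta_T}q_0)\big\|_r\le C(|\mathscr T|\log T)^{1/2}$. The same holds for local functions of a fixed number of independent masks.*

*(c) $\big|\sum_{\mathscr T}(\mathbb E\,q_t-\mathbb E_{\delta_T}q_0)\big|\le C$. For local $\varphi$, the map $\delta\mapsto\mathbb E_\delta\varphi$ is twice continuously differentiable on $[0,1]$. Its derivative at zero is $\sum_x[\varphi(\mathbf 1^x)-\varphi(\mathbf 1)]$, where $\mathbf 1$ deletes nothing and $\mathbf 1^x$ deletes only $x$.*

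*(d) Let $\delta_T\to\delta$, and let $g^1_t,\dots,g^K_t$ correspond to $K$ independent masks applied to the same data. The finite-dimensional laws of $(T^{-1/2}\sum_{t\le uT}g^j_t)_{j\le K}$ converge to those of $(\bar B+\tilde B^j)_{j\le K}$, where the $\tilde B^j$ are independent copies of $\tilde B$.*

*Proof.* (a) Given $M$, the sum is a centred Gaussian quadratic form. Its matrix has bounded absolute row and column sums, and total absolute sum at most $C|\mathscr T|$. Its operator norm is thus at most $C$, and its squared Frobenius norm at most $C|\mathscr T|$. Since the data covariance has bounded operator norm, the sum can be written as $\sum_jc_j(Z_j^2-1)$, with independent standard normal $Z_j$, $\max|c_j|\le C$ and $\sum c_j^2\le C|\mathscr T|$. Rosenthal's inequality gives (a).

(b) By (a), it suffices to treat a local function $\varphi$. Suppose first that the $nT$ cells are deleted independently with probability $\delta_T$. The sum then has mean $|\mathscr T|\,\mathbb E_{\delta_T}\varphi+O(1)$. Changing a cell at time $s$ moves it by at most $C\sum_{t\in\mathscr T,\,t\ge s}e^{-\varepsilon(t-s)}$, and the squares of these bounds sum to at most $C|\mathscr T|$. By McDiarmid (1989), a deviation from the mean larger than $y$ has probability at most $2e^{-cy^2/|\mathscr T|}$.

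The jackknife mask is obtained by conditioning on exactly $d$ deletions. This event has probability at least $1/(nT+1)$, because $d$ is a mode of the binomial law. The tail bound is therefore multiplied by at most $nT+1$ for each mask. Integrating it gives (b).

(c) Let $\varphi_l$ be $\varphi$ evaluated after setting lags $l$ and beyond to zero. Then $\psi_l:=\varphi_l-\varphi_{l-1}$ depends on $nl$ cells, and $|\psi_l|\le Ce^{-\varepsilon l}$. The laws of $nl$ draws with and without replacement from $nT$ items differ by at most $(nl)^2/(nT)$ in total variation. Summing over $l\le t$ and bounding the remaining terms gives

$$|\mathbb E\,\varphi(M^{(t)})-\mathbb E_{\delta_T}\varphi|\le C/T+Ce^{-\varepsilon t},$$

which proves the first claim. Each $\mathbb E_\delta\psi_l$ is a polynomial in $\delta$ whose first two derivatives are $O(l^2e^{-\varepsilon l})$. Termwise differentiation gives the others.

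(d) Given the masks, any linear combination of the partial sums has the form $\sum_jc_j(Z_j^2-1)$ with $\max|c_j|=O(T^{-1/2})$ and $\sum c_j^2=O(1)$. By Lyapunov's theorem, it suffices to show that its conditional variance converges in probability.

By Isserlis' formula, $\operatorname{cov}(g^i_t,g^j_{t+h}\,|\,\text{masks})$ is bounded by $Ce^{-\varepsilon|h|}$. For fixed $h$, it is a local function of the masks. Apply (b) and the continuity in (c) for each $h$, and then sum over $h$. The limiting covariance per unit of time is $\Omega$ if $i=j$, and $\bar\Omega$ otherwise. Covariances between disjoint intervals vanish in the limit. ∎

### B.2. Estimation error

Here $\mathcal I$, $H$ and $z_\gamma$ are evaluated at $\delta_T$. Write $X=O_*(x)$ if, for every $r$, there is a $C$ such that $\|X\|_r\le C\kappa^{-C}x$, uniformly over the stated range of $t$. By Hölder's inequality, these orders multiply in the usual way.

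Let $\dot\Gamma$ denote the derivative at $\theta_0$ in direction $v$. The information that a retained set $\mathscr S$ carries in this direction is $\frac12\operatorname{tr}[(\Gamma_{\mathscr S}^{-1}\dot\Gamma_{\mathscr S})^2]$. It lies between two constant multiples of $\|\dot\Gamma_{\mathscr S}\|_F^2$. Average over independent deletions, divide by the number of periods, and let that number diverge. This gives

$$v'\mathcal Iv\asymp\kappa\sum_i\dot\Gamma_{ii}(0)^2+\kappa^2\sum_{h\in\mathbb Z}\|\dot\Gamma(h)\|_F^2,\tag{2}$$

with constants free of $\kappa$. By Assumption 2(ii), $\mathcal I\ge c\kappa^2I$. Strong convexity then shows that $z_\gamma$ is Lipschitz with constant $C\kappa^{-2}$, and that $\|z_\gamma(0)\|\le C\kappa^{-2}$.

Put $S_t:=\sum_{j\le t}s_j$ and $z_t:=z_\gamma(S_t/\sqrt t)$. By Lemma B.2(a), $z_t=O_*(1)$.

**Lemma B.3.** *For $\log^2T\le t\le T$, $\hat\theta_t-\theta_0=O_*(t^{-1/2})$. If $\nu>0$, then $\sqrt t(\hat\theta_t-\theta_0)=z_t+O_*(T^{-1/5})$ for $t_0\le t\le T$.*

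*Proof.* Let $\Delta_t:=\mathcal L_t-\mathbb E(\mathcal L_t|M)$. On a ball, Sobolev's inequality states that $\sup|f|^r\le C\int(|f|^r+\|\nabla f\|^r)$ for $r>k$. With Lemma B.2(a), it shows that the suprema of $|\Delta_t|$ and $\|\nabla\Delta_t\|$ on $\Theta^+$ have $L^r$ norm at most $C\sqrt t$. Use the gradient bound in a fixed ball around $\theta_0$, and the bound on $|\Delta_t|$ outside it. This gives

$$|\Delta_t(\theta)-\Delta_t(\theta_0)|\le\xi_t\|\theta-\theta_0\|\ \text{ on }\Theta,\qquad\|\xi_t\|_r\le C\sqrt t.$$

Let $\mathscr S$ be the cells retained up to $t$, and let $x_j$ be the eigenvalues of $\Gamma_{\theta,\mathscr S}^{-1}\Gamma_{\theta_0,\mathscr S}$. These lie in a fixed compact subset of $(0,\infty)$, so

$$\mathbb E[\mathcal L_t(\theta_0)-\mathcal L_t(\theta)|M]=\tfrac12\sum_j(x_j-1-\log x_j)\ge c\|\Gamma_{\theta,\mathscr S}-\Gamma_{\theta_0,\mathscr S}\|_F^2\ge c\,m_t\|\theta-\theta_0\|^2.$$

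Here $m_t$ counts the dates $s\le t$ for which periods $s-L,\dots,s$ are wholly retained. Comparing the penalised objective at $\hat\theta_t$ and $\theta_0$ gives $m_t\|\hat\theta_t-\theta_0\|\le C(\xi_t+\sqrt t)$. With $\bar m_t:=\kappa^{n(L+1)}t$, it follows that

$$\bar m_t\|\hat\theta_t-\theta_0\|\le C(\xi_t+\sqrt t)+|m_t-\bar m_t|\,\|\hat\theta_t-\theta_0\|.$$

By Lemma B.2(b), $\|m_t-\bar m_t\|_r\le C\sqrt{t\log T}$. Since $\Theta$ is bounded, $\hat\theta_t-\theta_0=O_*(\sqrt{\log T/t})$. Inserting this on the right gives $O_*(t^{-1/2}+t^{-1}\log T)$, which proves the first claim.

For the second, let $\Phi_t(z)$ be the penalised objective at $\theta_0+z/\sqrt t$ minus its value at $\theta_0$. Let $\Psi_t(z)$ be the function minimised by $z_t$. Choose $\rho>0$ so that the closed ball of radius $\rho$ around $\theta_0$ lies in $\Theta$. Three facts control $\Phi_t-\Psi_t$:

- The information identity and Lemma B.2(b) give $\|t^{-1}\nabla^2\mathcal L_t(\theta_0)+\mathcal I\|_r\le C\sqrt{\log T/T}$.
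- By Lemma B.1, the supremum of the third derivatives of $\mathcal L_t$ has $L^r$ norm at most $CT$.
- The penalty satisfies $|\mathcal P_\gamma(\theta_0+x)-\mathcal P_\gamma(\theta_0)-\dot{\mathcal P}_\gamma(x)|\le C\|x\|^2$.

Hence $|\Phi_t(z)-\Psi_t(z)|\le\zeta_t(1+\|z\|)^3$ for $\|z\|\le\rho\sqrt t$, where $\|\zeta_t\|_r\le C\sqrt{\log T/T}$.

Put $\hat z_t:=\sqrt t(\hat\theta_t-\theta_0)$ and $y_t:=\|\hat z_t\|+\|z_t\|=O_*(1)$. If $y_t\le\rho\sqrt t$, then $z_t$ is feasible and $\Phi_t(\hat z_t)\le\Phi_t(z_t)$. Strong convexity gives

$$c\kappa^2\|\hat z_t-z_t\|^2\le\Psi_t(\hat z_t)-\Psi_t(z_t)\le2\zeta_t(1+y_t)^3.$$

Otherwise, $\|\hat z_t-z_t\|\le y_t^2/(\rho\sqrt t)$. In both cases, the resulting bound is $O_*(T^{-1/5})$. ∎

Let $\eta_t:=\hat y_{t+1}(\hat\theta_t)-\hat y_{t+1}(\theta_0)$. With sums over $t_0\le t<T$, define

$$R^M:=\sum_t\eta_t'D_{t+1}W\eta_t,\qquad\Xi^M:=\sum_te_{t+1}'D_{t+1}W\eta_t,\qquad Q^M:=R^M-2\Xi^M.$$

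The decomposition in Proposition 3 holds exactly with

$$Q_T(\gamma):=\mathbb E_MQ^M,\qquad U_T:=N^{-1/2}\sum_t\big[\mathbb E_M\ell_{t+1}-\mu(\delta_T)\big].$$

Given $M$ and the cells retained up to $t$, the vector $\eta_t$ is known, while $e_{t+1}$ has mean zero and bounded covariance. Thus $\Xi^M$ is a sum of martingale differences, and

$$\mathbb E\,\Xi^M=0,\qquad\mathbb E(\Xi^M)^2\le C\,\mathbb E\,R^M.\tag{3}$$

This does not require $\theta_0\in\mathscr V_\gamma$.

**Lemma B.4.** *If $\nu>0$, then up to remainders with $L^2$ norm at most $C\kappa^{-C}T^{-1/5}$,*

$$R^M=\sum_t\frac{z_t'Hz_t}{t},\qquad\Xi^M=\sum_t\frac{a_{t+1}'z_t}{\sqrt t}.$$

*Proof.* By Lemma B.1,

$$\|\eta_t-G_{t+1}(\hat\theta_t-\theta_0)\|\le C\|\hat\theta_t-\theta_0\|^2\sum_xe^{-\varepsilon|x|}|Y_{t+1-x}|.$$

Lemma B.3 then gives $\eta_t=G_{t+1}z_t/\sqrt t+O_*(T^{-7/10})$. Orthogonality of martingale differences proves the claim for $\Xi^M$. The triangle inequality proves the claim for $R^M$, with $G_{t+1}'D_{t+1}WG_{t+1}$ in place of $H$.

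The Lipschitz property of $z_\gamma$ and Lemma B.2(a) give

$$z_t/\sqrt t-z_s/\sqrt s=O_*(|t-s|^{1/2}/T),\qquad t_0\le s,t\le T.\tag{4}$$

Split the evaluation period into $O(\sqrt T)$ blocks of length at most $\sqrt T$. Freezing $z_t/\sqrt t$ at the start of each block costs $O_*(T^{-1/4})$ in total. By Lemma B.2(b), replacing $G_{t+1}'D_{t+1}WG_{t+1}$ with $H$ in the frozen sums costs $O_*(T^{-1/4}\sqrt{\log T})$. Unfreezing completes the proof. ∎

### B.3. Proofs of Proposition 3 and Corollary 4

Here $\kappa$ is bounded away from zero. By Lemmas B.1 and B.3, $\mathbb E\|\eta_t\|^2$ is bounded for all $t$, and is at most $C/t$ for $t\ge\log^2T$. With (3), this gives $\mathbb E|Q_T(\gamma)|=O(\log^2T)$.

The limit laws rest on the following argument. Let $\xi_T^M$ be a statistic bounded in $L^2$. Suppose that, for every $K$ and independent masks $M^1,\dots,M^K$,

$$(\xi_T^{M^j})_{j\le K}\Rightarrow\big(\xi(\bar B+\tilde B^j)\big)_{j\le K}\tag{5}$$

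for some functional $\xi$. Given the data, the variables on the left are i.i.d., so their average is within $CK^{-1/2}$ of $\mathbb E_M\xi_T^M$ in $L^2$. Likewise, the average on the right is within $CK^{-1/2}$ of $\mathbb E(\xi|\bar B)$. Letting $T\to\infty$ and then $K\to\infty$ gives $\mathbb E_M\xi_T^M\Rightarrow\mathbb E(\xi|\bar B)$ (Billingsley, 1999, Theorem 3.2).

For (a), take $\xi_T^M:=N^{-1/2}\sum_t[\ell_{t+1}-\mathbb E(\ell_{t+1}|M)]$. Lemma B.2(a) and (d) give $L^2$ boundedness and (5), with $\xi=[B_1(1)-B_1(\nu)]/\sqrt{1-\nu}$. Its conditional expectation is $\mathcal N(0,\omega^2(\delta))$. By Lemma B.2(c), $U_T=\mathbb E_M\xi_T^M+O(T^{-1/2})$. Uniform integrability gives the limit of the absolute mean.

For (b), take $\xi_T^M$ to be the vector of the $Q^M$ over the candidates. It is bounded in $L^2$ by Lemma B.4 and (3). Divide $[t_0,T]$ into $l$ equal intervals, and freeze $z_t/\sqrt t$ at the start of each. By (4) and martingale orthogonality, the two sums in Lemma B.4 change by at most $Cl^{-1/2}$ in $L^2$.

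The frozen sums are continuous functions of $\mathcal I$, $H$ and finitely many normalised partial sums of $g_t$. By Lemma B.2(c)–(d), they converge, jointly over masks and candidates, to the corresponding left-endpoint sums for $Q(\gamma)$. As $l\to\infty$, the latter converge in $L^2$ to the integrals of Definition 3. This proves (5), and hence the limit law.

The means converge by uniform integrability. The Itô integral has mean zero, and the law of $z(u)$ does not depend on $u$. This gives the stated limit of $\mathbb E\,Q_T(\gamma)$. ∎

For Corollary 4, apply Lemma B.2(c) to $\varphi=\mathbb E(\ell_0|M)=\operatorname{tr}(D_0WF_0)$. Deleting cell $i$ at lag zero changes $\varphi(\mathbf 1)=err$ by $-w_i\Sigma_{ii}$. Deleting $(j,h)$ with $h\ge1$ changes it by $\operatorname{tr}(WF^{j,h})-err$. This gives $b$. The other claims follow from continuity of $\mu$, the equality $\omega(0)=\tau$, and

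$$\sqrt T\,(\widetilde{err}^{AJK}-err)=\sqrt T\,[\mu(\delta_T)-err]+\sqrt{T/N}\,U_T+o_{L^1}(1).\qquad∎$$

### B.4. Proof of Proposition 5

Choose $\alpha_0>0$ so small that $\kappa^{n(\bar p+1)}\sqrt T\to\infty$, and that the finitely many remainders of order $\kappa^{-C}T^{-1/5}$ used below vanish. Candidates are ranked by $Q_T(p)$. For $p\ge p_0$, $z_p(x)=\Lambda_px$, where $\Lambda_p:=\sum_jv_jv_j'$ for any $\mathcal I$-orthonormal basis $(v_j)$ of $\mathscr V_p$.

**Step 1: mean and variance for $p\ge p_0$.** The information in a Gaussian observation is at least that carried by its mean. Since $F_t\le CI$, this gives $H\le C\mathcal I$. Therefore $z_t'Hz_t\le C\|\mathcal I^{-1/2}S_t\|^2/t$.

Given $M$, each coordinate of $\mathcal I^{-1/2}S_t$ is a centred Gaussian quadratic form, so its fourth moment is at most 15 times its squared variance. By Lemma B.2(b),

$$\operatorname{var}(S_t|M)=\sum_{j\le t}\mathbb E(s_js_j'|M)=t\,\mathcal I+O_*(\sqrt{T\log T}).$$

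Thus $\|z_t'Hz_t\|_2\le C$ for large $T$, with $C$ free of $\kappa$. Lemma B.4 and (3) now give $\|Q^M\|_2\le C$. Using $\Lambda_p\mathcal I\Lambda_p=\Lambda_p$ for the mean and Proposition 2 for the variance,

$$\mathbb E\,Q_T(p)=\log(1/\nu)\operatorname{tr}(H\Lambda_p)+o(1),\qquad\operatorname{var}Q_T(p)\le C\kappa.\tag{6}$$

Proposition 2 applies because $Q^M$ depends only on retained cells, and $\chi$ is bounded in $T$ by Assumption 2(i).

**Step 2: superfluous lags have a cost that does not vanish.** Let $p>p_0$ and $\kappa\le1/2$. The claim is that

$$\operatorname{tr}[H(\Lambda_p-\Lambda_{p_0})]\ge c.\tag{7}$$

First, consider a unit direction $u$ in which $\dot\Gamma(0)=0$. By (2), $u'\mathcal Iu\le C\kappa^2$. By Assumption 2(ii), $|\dot\Gamma_{ij}(h)|\ge c$ for some $i$, $j$ and $1\le h\le L$. If $Y_{j,t-h}$ is the only retained past cell, the forecast of $Y_{i,t}$ is $\Gamma_{ij}(h)Y_{j,t-h}/\Gamma_{jj}(0)$. For that mask, $\mathbb E[(G_tu)_i^2|M]\ge c$.

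By locality, half of this bound holds for every mask that agrees with it at lags $1,\dots,l$, for some $l>L$ independent of $u$ and $\kappa$. This agreement, together with $M_{i,t}=1$, has probability $\kappa^2(1-\kappa)^{nl-1}$ under stationary masking. Hence $u'Hu\ge c\kappa^2$, and

$$u'Hu\ge c\,u'\mathcal Iu\quad\text{whenever }\dot\Gamma(0)=0\text{ in direction }u.\tag{8}$$

Let $\mathscr W$ be the $\mathcal I$-orthogonal complement of $\mathscr V_{p_0}$ in $\mathscr V_p$. Its dimension is at least $n^2$. Requiring $\dot\Gamma(0)$ to be a multiple of $\Gamma(0)$ imposes only $n(n+1)/2-1<n^2$ linear constraints. Some non-zero $v\in\mathscr W$ therefore satisfies this requirement.

The direction $v_*:=(0,\dots,0,\Sigma)\in\mathscr V_{p_0}$ rescales all autocovariances and leaves the forecasts unchanged, so $Hv_*=0$. Subtract a multiple of $v_*$ from $v$ to obtain a direction $u$ with $\dot\Gamma(0)=0$. Then $v'Hv=u'Hu$. Also, $v'\mathcal Iv\le u'\mathcal Iu$, since $v$ is $\mathcal I$-orthogonal to $v_*$. The trace in (7) is at least $v'Hv/v'\mathcal Iv$, so (8) proves the claim.

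Chebyshev's inequality, (6) and (7) give $\Pr[Q_T(p)\le Q_T(p_0)]\le C\kappa$ for large $T$. For $\kappa>1/2$, this is trivial once $C\ge2$. Summing over $p>p_0$ bounds $\Pr(\hat p>p_0)$.

**Step 3: too few lags.** Let $p<p_0$ and $X_t:=(Y_t',\dots,Y_{t-\bar p+1}')'$. Write $\Pi=(\Pi_1,\dots,\Pi_{\bar p})$, with true value $\Pi^0$, and put

$$\psi(x):=\min_{\theta\in\Theta\cap\mathscr V_p}\|W^{1/2}(\Pi-\Pi^0)x\|^2.$$

This function is continuous. It is positive at some $x$ supported on lag $p_0$, because $\Pi^0_{p_0}\neq0$. Hence $\mathbb E\,\psi(X_t)>0$.

If periods $t-\bar p+1,\dots,t+1$ are wholly retained, then $\eta_t'D_{t+1}W\eta_t\ge\psi(X_t)$. For large $T$, this event has probability at least $(\kappa/2)^{n(\bar p+1)}$. By the ergodic theorem, $\mathbb E_MR^M\ge c\kappa^{n(\bar p+1)}T$ with probability tending to one. On the other hand, $\mathbb E\,R^M\le CT$, so (3) gives $\|\mathbb E_M\Xi^M\|_2\le C\sqrt T$. Thus $Q_T(p)\to\infty$ in probability, while $Q_T(p_0)$ is bounded in $L^2$. This proves $\Pr(\hat p<p_0)\to0$ and, with Step 2, consistency when $\delta_T\to1$.

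**Step 4: necessity.** If $\delta_T\not\to1$, pass to a subsequence with $\delta_T\to\delta<1$, and evaluate all matrices at $\delta$. Let $\bar A$ and $\bar S$ be the parts of $\bar B$ corresponding to $A$ and $S$. For $p\ge p_0$,

$$\mathbb E[Q(p)|\bar B]=\int_\nu^1\frac{\bar S'\Lambda_pH\Lambda_p\bar S}{u^2}\,du-2\int_\nu^1\frac{\bar S'\Lambda_p\,d\bar A}{u}+\text{constant}.$$

Fix $p=p_0+1$ and let $\Delta:=\mathbb E[Q(p)-Q(p_0)|\bar B]$. By Proposition 3(b) and the portmanteau theorem, it suffices to show that $\Pr(\Delta<0)>0$.

Take a non-zero $v\in\mathscr W$. Its autoregressive part is non-zero, and $\bar p+1$ consecutive periods are retained with positive probability. Hence $v'Hv>0$.

The stacked vector $(Hv,\mathcal Iv)$ lies in the range of the covariance matrix of $(\bar A,\bar S)$. To see this, let $S^\circ_T$ be the complete-data score, whose variance is $O(T)$. The covariance of a statistic with $S_T^\circ$ is the derivative of its mean with respect to the parameter generating the data. Given $M$, this derivative is $\mathbb E(G_t'D_tWG_t|M)$ for $a_t$, and $\mathbb E(s_ts_t'|M)$ for $s_t$. Therefore

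$$T^{-1}\operatorname{cov}\Big(\sum_{t\le T}\mathbb E_M(a_t,s_t),\;v'S_T^\circ\Big)\to(Hv,\mathcal Iv).$$

Now let $x$ lie in the kernel of the covariance matrix of $(\bar A,\bar S)$. The variance of $x'\sum_t\mathbb E_M(a_t,s_t)$ is the covariance between the corresponding sums for two independent masks. It is $o(T)$ by the proof of Lemma B.2(d). The Cauchy–Schwarz inequality gives $x'(Hv,\mathcal Iv)=0$, as required.

By the Cameron–Martin theorem, adding the drift $u\mapsto yu\,(Hv,\mathcal Iv)$ to $(\bar A,\bar S)$ yields an equivalent law for every real $y$. Since $\Lambda_p\mathcal Iv=v$ and $\Lambda_{p_0}\mathcal Iv=0$, the drift turns $\Delta$ into

$$\Delta+y\,\xi-y^2(1-\nu)\,v'Hv,$$

where $\xi$ is a finite random variable that does not depend on $y$. For large $y$, this is negative with positive probability. Equivalence of the laws gives $\Pr(\Delta<0)>0$. ∎
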